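# Optimal finite horizon exploration over all causal signals in a regret model for adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fisher information model of finite horizon regret introduced by Colin, Hjalmarsson and Bombois. They relaxed the design problem by treating the information increments as free matrices, and proved that the relaxed optimum is lazy or immediate. In this paper, the problem is solved without relaxation, over all causal exploration signals. For every horizon $T$, an optimal exploration consists of at most one initial pulse and a linear feedback, which we characterize by a Riccati recursion. The minimal regret is obtained with its exact leading constant in both the $\log T$ and the $\sqrt T$ regimes. Restricting the design to external excitation costs at most the golden ratio, and this factor is sharp. Finally, in the $\sqrt T$ regime with a positive definite weight, the optimal external excitation lasts $O(T^{1/3})$ samples, and the exponent $1/3$ is attained by first order dynamics.

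## 1. Introduction

A minimum variance (MV) controller or a linear quadratic regulator (LQR) is only as good as the model from which it is computed. When this model is learned in closed loop, perturbing the input improves future estimates but degrades current performance. Regret minimization weighs these two effects against each other.

The growth rate of the regret is well understood. It is $\log T$ for MV control [Lai and Wei, 1987] and $\sqrt T$ for the LQR with unknown state matrices [Simchowitz and Foster, 2020]. For structured models, the rate depends on whether the optimal closed loop is informative enough [Ziemann and Sandberg, 2022, Liu, 2026].

A rate does not tell which signal should be applied over a given horizon. To address this, Colin et al. [2022] modeled the regret through the Fisher information matrix. They described the minimization of this model over the excitation signal as hard, and solved a relaxation in which any positive semi-definite information increment can be bought at any instant. Its solution is either lazy (no excitation) or immediate (excitation at $t=1$ only).

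Wang et al. [2024] extended this dichotomy to scalar static nonlinear problems. For a scalar static probing channel, Gradina [2026] proved that it is exactly Bayes optimal, found the sharp $\sqrt T$ constant and treated variance caps. In these results, a probe gives information only at the instant at which it is applied. For dynamical systems, numerical designs are available, based on filtered noise [Colin et al., 2023] or on feedback combined with noise [Iannelli et al., 2019].

In this paper, we solve the unrelaxed problem. The dynamics between excitation and information are kept exactly, and the exploration may be colored, nonlinear, randomized or correlated with past noise. The relaxed problem is a special case, for which we also close the gaps between the known upper and lower bounds. Like the theorem of Colin et al. [2022], our results concern the regret model.

Several classical ideas are used. The second moment parametrization is standard in constrained LQ control [Gattami, 2010]. Riccati equations appear in input design with a linear criterion in [Mehra, 1974]. Our shift argument is related to the energy delay property of minimum phase signals [Robinson, 1962]. The $\sqrt T$ constant uses Elfving-type duality [Pukelsheim, 2006], and the duration bound adapts the weighted estimates of Agmon [1982].

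**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\ell^2$ norm of a sequence, and $\|\cdot\|_\infty$ the $\mathcal H_\infty$ norm. The pseudo-inverse of $X$ is $X^+$. The constants $\kappa>0$ and $\rho\in(0,1)$ depend on the problem data but not on $t$ or $T$, and may change from line to line.

## 2. System and control objectives

### 2.1 Considered system

A linear system with $n$ unknown parameters is controlled by a certainty equivalence controller, and an exploration signal $w(t)\in\mathbb R^m$ is added to its input. In the model of Colin et al. [2022], the normalized gradient of the prediction error is $\psi=F_e(z)e+F_w(z)w$, where $e$ is the noise. We use a joint realization of these two filters:

$$
x(t+1)=Ax(t)+Bw(t)+B_ee(t),\qquad \psi(t)=Cx(t)+Dw(t)+D_ee(t).\tag{1}
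$$

The eigenvalues of $A$ lie in the open unit disc. The vectors $e(t)$ are independent, with zero mean and identity covariance. The state $x(1)$ is independent of $e$, has zero mean and finite covariance, and lies in the reachable subspace of $(A,B_e)$. This covers a loop starting at rest or in stationarity.

Write $F_w(z)=\sum_{k\ge0}f_kz^{-k}$, and let $x_e,\psi_e$ be the signals obtained with $w=0$. Then $\psi=\psi_e+F_ww$, where $w$ is zero outside $\{1,\dots,T\}$. Put

$$\mathcal L_e=\lim_{t\to\infty}\mathbb E[\psi_e(t)\psi_e(t)^\top].$$

We assume that the parameters are identifiable under white excitation:

$$\mathcal L_e+\sum_{k\ge0}f_kf_k^\top\succ0.\tag{2}$$

### 2.2 Admissible explorations

A square integrable signal $w$ is called *causal* if each $e(t)$ is independent of $(x(1),e(1),\dots,e(t-1),w(1),\dots,w(t))$. It is called *external* if it is independent of $(x(1),e)$. Every external signal is causal.

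## 3. Regret and previous results

### 3.1 Regret model

The information, the exploration energy and the regret are

$$
\mathcal I_t=\mathcal I_0+\sum_{k=1}^t\mathbb E[\psi(k)\psi(k)^\top],\qquad
\mathcal E=\mathbb E\|w\|^2,\qquad
R(w)=\sum_{t=1}^T\operatorname{tr}(W\mathcal I_t^{-1})+\mathcal E.\tag{3}
$$

Here $\mathcal I_0\succeq0$ is the prior information, and the nonzero matrix $W\succeq0$ measures the effect of parameter errors on control performance. We set $R(w)=+\infty$ if $\mathcal I_1$ is singular. The value of $\mathcal I_t$ for $w=0$ is denoted by $\mathcal S_t$.

Throughout, we assume that either $\mathcal I_0\succ0$, or both $W\succ0$ and $DD^\top\succ0$.

### 3.2 The relaxed problem

**Problem 1.** Given $W\succ0$ and $Z\succ0$, minimize over $\mathcal L_{w,t}\succeq0$

$$\sum_{t=1}^T\big(\operatorname{tr}(W\mathcal I_t^{-1})+\operatorname{tr}(Z^{-1}\mathcal L_{w,t})\big),\qquad \mathcal I_t=t\mathcal L_e+\sum_{k=1}^t\mathcal L_{w,k}.$$

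Define $\ell=\operatorname{tr}(W\mathcal L_e^+)$ and $\alpha_T=\sum_{t\le T}1/t$. When $\mathcal L_e\succ0$, define also $\lambda=\lambda_{\max}(Z\mathcal L_e^{-1}W\mathcal L_e^{-1})$ and $c_T=(\lambda\sum_{t\le T}t^{-2})^{-1}$.

**Theorem 1** [Colin et al., 2022]. *Problem 1 has a solution with $\mathcal L_{w,t}=0$ for $t\ge2$.*

- *Case 1: if $\mathcal L_e\succ0$ and $c_T\ge1$, it is lazy and the minimum is $\ell\alpha_T$.*
- *Case 2: if $\mathcal L_e\succ0$ and $c_T<1$, it is immediate and the minimum lies between $(2-c_T)c_T\ell\alpha_T$ and $\ell\alpha_T$.*
- *Case 3: if $\mathcal L_e$ is singular, it is immediate and the minimum lies between $\delta\sqrt T$ and $\chi\sqrt T+o(\sqrt T)$, for explicit positive constants $\delta,\chi$ which differ in general.*

## 4. Abstract theoretical study

### 4.1 The unrelaxed problem

**Problem 2.** Minimize $R(w)$ in (3), subject to (1), over all causal signals $w$.

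We denote its value by $R^*(T)$, and the value over external signals by $R^*_{\rm ext}(T)$. The external version is the design problem left open by Colin et al. [2022]. Problem 1 is the memoryless instance $m=n$, $F_w=Z^{1/2}$, $F_e=\mathcal L_e^{1/2}$, $\mathcal I_0=0$.

### 4.2 Solution for Problem 2 and interpretation

To an exploration with finite regret, associate the matrices

$$M_t=\mathcal I_t^{-1}W\mathcal I_t^{-1},\qquad \Lambda_t=\sum_{s=t}^TM_s,\tag{4}$$

and the following backward recursion, started at $P_{T+1}=0$:

$$
\begin{aligned}
\Omega_t&=I-D^\top\Lambda_tD-B^\top P_{t+1}B,\\
\Gamma_t&=D^\top\Lambda_tC+B^\top P_{t+1}A,\\
P_t&=C^\top\Lambda_tC+A^\top P_{t+1}A+\Gamma_t^\top\Omega_t^{-1}\Gamma_t\qquad(t\ge2).
\end{aligned}\tag{5}
$$

If $\mathcal S_1\succ0$, let $\Lambda_t^0$ be the matrices (4) for $w=0$, and define

$$
\frac1{c_T}=\max_{\|v\|=1}\sum_{t=1}^T(F_wv)(t)^\top\Lambda^0_t(F_wv)(t),\qquad
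\Gamma^0_t=\sum_{s=t}^Tf_{s-t}^\top\Lambda_s^0CA^{s-t}.
$$

The maximum is over deterministic signals. For Problem 1, this $c_T$ coincides with the earlier one. Finally, let

$$g=\max\big\{\operatorname{tr}(QW^{1/2}):\ Q\in\mathbb R^{n\times n},\ Q\mathcal L_e=0,\ \|QF_w\|_\infty\le1\big\}.\tag{6}$$

We can now state our main result.

**Theorem 2.** *Consider Problem 2.*

*(i) For every causal exploration, there is one of the form*

$$w(1)=K_1x(1)+\xi,\qquad w(t)=K_tx(t)\quad(t\ge2),\tag{7}$$

*with the same energy and at least as much information, in the semi-definite order, at every time. The gains are deterministic, and the pulse $\xi$ has zero mean and is independent of $(x(1),e)$. The minimum of Problem 2 is attained in this class.*

*(ii) Let $W\succ0$. An exploration with finite regret is optimal if and only if*

$$\Omega_1\succeq0,\qquad\Omega_t\succ0\ \ (t\ge2),\qquad \Omega_tw(t)=\Gamma_tx(t)\ \text{ a.s. for all }t.\tag{8}$$

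*All optimal explorations have the same matrices $\mathcal I_t$, and hence the same gains $K_t=\Omega_t^{-1}\Gamma_t$ for $t\ge2$.*

*(iii) Let $\mathcal S_1\succ0$. Lazy exploration is optimal among external signals if and only if $c_T\ge1$. It is optimal among causal signals if and only if, in addition, $\Gamma_t^0x_e(t)=0$ a.s. for all $t$.*

*(iv) There are two cases for the regret.*

- *Case A: if $\ker\mathcal L_e\subseteq\ker W$, then $R^*(T)-\ell\log T$ and $R^*_{\rm ext}(T)-\ell\log T$ converge to finite limits.*
- *Case B: otherwise, $0<g<\infty$ and, for $T\ge2$,*
$$2g\sqrt T-\kappa\le R^*(T)\le R^*_{\rm ext}(T)\le 2g\sqrt T+\kappa\log T.$$
*The upper bound is achieved by a signal whose amplitude is bounded independently of $T$.*

*Parts (i) and (ii) also hold for the external problem, with $x$ replaced by $x-x_e$.*

*Proof.* See Appendices B and C.

Part (i) identifies what is immediate in a dynamical system: new randomness is needed only at the first instant. The signal itself continues, because the feedback prolongs and shapes the response to the pulse. By (8), the pulse lies in $\ker\Omega_1$, so it vanishes if $\Omega_1\succ0$. In Problem 1 there is no state, and (i) and (iii) reduce to the dichotomy and the threshold of Theorem 1.

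For the external problem with $m=1$, (7) is a fixed waveform multiplied by $\xi$. Replacing $\xi$ by its standard deviation gives a deterministic optimal signal.

Part (iv) allows a singular $W$, which arises when the controller has fewer coefficients than the model. A singular $\mathcal L_e$ then forces the rate $\sqrt T$ only if an unexcited direction matters for control.

### 4.3 The value of feedback

An external signal gives information proportional to its energy. A signal correlated with the state can give information proportional to its amplitude, which explains the extra condition in part (iii). The possible benefit has a universal limit.

**Theorem 3.** *Let $\varphi=(1+\sqrt5)/2$. For every system and every horizon,*

$$R^*(T)\le R^*_{\rm ext}(T)\le\varphi R^*(T).$$

*For each $T$, no smaller constant is valid for all systems.*

*Proof.* See Appendix D.

### 4.4 The duration of the exploration

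Let $\tau_T$ be the first time by which half of the energy $\mathcal E$ has been spent. For immediate exploration, $\tau_T=1$.

**Theorem 4.** *Let $W\succ0$, let $\mathcal L_e$ be singular, and let $w$ be any optimal external excitation. Then $\mathcal E=(g+o(1))\sqrt T$, and the following hold.*

*(i) For every $\tau\ge0$,*

$$\sum_{t>\tau}\mathbb E|w(t)|^2\le16\,\mathcal E\exp\Big(-\frac{\tau}{\kappa T^{1/3}}\Big).$$

*In particular, $\tau_T=O(T^{1/3})$.*

*(ii) The exponent is sharp. Let $n=m=1$, $W=\mathcal I_0=1$, $\psi_e=0$ and $F_w=1/(1-az^{-1})$ with $0<a<1$. Then*

$$\tau_T=\Theta(T^{1/3}),\qquad\max_t\mathbb E[w(t)^2]=\Theta(T^{1/6}).$$

*(iii) Let $m=1$ and let $Q$ attain (6). Suppose that $1-|QF_w(e^{i\omega})|^2$ is not identically zero, and that its zeros have order at most $2k$. Then, for $T\ge 2$,*

$$\tau_T\ge\kappa^{-1}(\sqrt T/\log T)^{1/(2k)}.$$

*Proof.* See Appendix E.

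The exponent $1/3$ comes from a balance between two losses. A signal of duration $N$ cannot be perfectly concentrated at the best frequency, and it typically wastes a fraction $N^{-2}$ of its energy. Delivering the information $N$ samples late wastes a fraction $N/T$.

**Remark.** As in the static setting of Gradina [2026], the model is sometimes an exact Bayes risk. Let $m=1$, $\psi_e=0$ and $\theta\sim N(0,\mathcal I_0^{-1})$. Suppose that $\theta^\top(F_ww)(t)$ is observed in unit white Gaussian noise, and that the loss is $\sum_t[w(t)^2+|W^{1/2}(\hat\theta_t-\theta)|^2]$. Under any adaptive policy, the posterior precision is $\mathcal I_t$ evaluated on the realized input path. The Bayes risk is therefore at least $R^*_{\rm ext}(T)$. The deterministic optimal signal, with the posterior mean as estimator, attains this value. In this setting, Theorem 4 describes an exactly Bayes optimal policy.

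### 4.5 Consequences for Problem 1

Following Colin et al. [2022], apply the congruence $X\mapsto Z^{-1/2}XZ^{-1/2}$ to reduce Problem 1 to $Z=I$. Choose orthonormal coordinates in which $\mathcal L_e=\operatorname{diag}(S,0)$ with $S\succ0$, and partition $W$ accordingly. Empty blocks contribute zero.

**Corollary 5.** *In all three cases of Theorem 1, the minimum is*

$$R^*(T)=2\operatorname{tr}(W_{22}^{1/2})\sqrt T+\operatorname{tr}(W_{11}S^{-1})\,\alpha_T+r+o(1),$$

*where $r$ is the finite number*

$$r=\inf_{Y\succeq0}\Big\{\operatorname{tr}Y+\sum_{t\ge1}\operatorname{tr}\big(W_{11}[(tS+Y)^{-1}-(tS)^{-1}]\big)\Big\}.$$

*In Cases 1 and 2, for every $T$,*

$$R^*(T)\ge\ell\min_{s\ge0}\Big\{\frac s\lambda+\sum_{t=1}^T\frac1{t+s}\Big\}.\tag{9}$$

*This is the best possible lower bound in terms of $\ell$, $c_T$ and $T$.*

*Proof.* See Appendix F.

For instance, take $\mathcal L_e=\operatorname{diag}(1,0)$ and $W^{1/2}=\begin{bmatrix}10&3\\3&1\end{bmatrix}$. The constants of Theorem 1 are $\delta=2$ and $\chi=11$, whereas the exact constant is $2\sqrt{10}$.

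## 5. Examples

### 5.1 Lazy or detuned?

Consider a first order ARX system with unit noise variance and unknown input gain, in stationarity under a stabilizing feedback. The input is $u(t)=-ky(t)+w(t)$ with $k\ne0$. After a shift of the time index, $x=y$ and $\psi=-kx+w$. Since $\mathcal S_t=\mathcal I_0+t\mathcal L_e$, we have

$$1/c_T\le\|F_w\|_\infty^2\Lambda_1^0\le\|F_w\|_\infty^2W/(\mathcal I_0\mathcal L_e).$$

With enough prior information, external excitation is thus useless at every horizon. However, $\Gamma_T^0=-k\Lambda_T^0\ne0$. By Theorem 2(iii), lazy exploration is never optimal among causal signals, and some detuning of the gain always lowers (3).

### 5.2 Pulse or burst?

Consider the system of Theorem 4(ii), for which $g=1-a$. Any white external excitation, including a pulse and the $1/\sqrt t$-decaying exploration, satisfies $\mathcal I_t\le1+\mathcal E/(1-a^2)$. Its regret is therefore at least $2\sqrt{(1-a^2)T}-1$.

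Asymptotically, this exceeds the optimum by the factor $\sqrt{(1+a)/(1-a)}$. The factor is about $4.4$ for $a=0.9$ and is unbounded as $a\to1$. The optimal signal also has a much smaller peak power, of order $T^{1/6}$ instead of $T^{1/2}$ for the pulse.

## 6. Discussion and conclusions

We have solved the finite horizon design problem for the regret model (3) over all causal signals. The lazy or immediate dichotomy becomes the rule (7): one initial pulse at most, together with feedback. Feedback can reduce the regret by up to the golden ratio. Dynamics can stretch the optimal external excitation to $T^{1/3}$ samples and, for $W\succ0$, no further.

The optimal design depends on the true parameters, and we do not claim that (3) equals the regret of an adaptive controller in general. We also leave open whether $\tau_T=\Theta(T^{1/3})$ whenever $k=1$ in Theorem 4(iii).

# Appendix

## A. Preliminary facts

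For $\mathcal I\succ0$ and any $Q$, the Cauchy–Schwarz inequality gives

$$\big(\operatorname{tr}(QW^{1/2})\big)^2\le\operatorname{tr}(Q\mathcal IQ^\top)\operatorname{tr}(W\mathcal I^{-1}).\tag{10}$$

Suppose also that $\mathcal I\succeq s_1L_1+s_2L_2$, with $s_i>0$ and $L_i\succeq0$, and that $W^{1/2}=L_1^{1/2}U_1+L_2^{1/2}U_2$. The matrix $\mathcal I^{-1/2}[\sqrt{s_1}L_1^{1/2},\ \sqrt{s_2}L_2^{1/2}]$ has norm at most one, so

$$\operatorname{tr}(W\mathcal I^{-1})\le\|U_1\|_F^2/s_1+\|U_2\|_F^2/s_2.\tag{11}$$

The range of $\mathcal L_e$ is spanned by the columns of $D_e$ and of the matrices $CA^kB_e$. By the assumption on $x(1)$, it contains $\psi_e(t)$ a.s. Hence it contains the range of the symmetric matrix $\mathcal S_t-\mathcal I_0-t\mathcal L_e$, which is bounded by stability. For some constant $t_0\ge0$, we thus have

$$\|\mathcal S_t-t\mathcal L_e\|\le\kappa,\qquad\mathcal S_t\succeq(t-t_0)\mathcal L_e.\tag{12}$$

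By (2), we can fix an integer $d>2t_0$ such that $\mathcal L_e+\Phi\succ0$, where $\Phi=\sum_{k<d}f_kf_k^\top$.

For external $w$, cross terms vanish and

$$\mathcal I_t=\mathcal S_t+\sum_{k\le t}\mathbb E[(F_ww)(k)(F_ww)(k)^\top].\tag{13}$$

The external problem is therefore Problem 2 without noise, with zero initial state, and with $\mathcal S_t$ in place of $\mathcal I_0$. The proofs of Theorem 2(i) and (ii) apply to it unchanged.

For a signal $v$ with $v(1)=0$, define its advance by $v^-(t)=v(t+1)$ for $t<T$ and $v^-(T)=0$. Then

$$\|v^-\|=\|v\|,\qquad(F_wv)(1)=0,\qquad(F_wv^-)(t)=(F_wv)(t+1)\quad(t<T).\tag{14}$$

## B. Proof of Theorem 2(i)–(iii)

**Second moments.** Let $\Sigma_t$ be the second moment matrix of $(x(t),w(t))$. For causal $w$,

$$\Sigma_t\succeq0,\qquad\Sigma_1^{xx}=\mathbb E[x(1)x(1)^\top],\qquad\Sigma^{xx}_{t+1}=[A\ B]\Sigma_t[A\ B]^\top+B_eB_e^\top.$$

These conditions define a closed convex set $\mathcal C$. Conversely, by induction on $t$, every element of $\mathcal C$ is realized by

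$$w(t)=K_tx(t)+\xi(t),\qquad K_t=\Sigma_t^{wx}(\Sigma_t^{xx})^+.\tag{15}$$

Here the $\xi(t)$ have zero mean and covariance $\Sigma_t^{ww}-K_t\Sigma_t^{xw}\succeq0$, and are independent of each other and of $(x(1),e)$.

Since $\mathbb E[\psi(t)\psi(t)^\top]=[C\ D]\Sigma_t[C\ D]^\top+D_eD_e^\top$, both $\mathcal I_t$ and $\mathcal E$ are affine on $\mathcal C$. The sublevel sets of $\mathcal E$ in $\mathcal C$ are compact. The regret is convex, and it is lower semicontinuous because $\mathcal I_0\succ0$ or $W\succ0$. It is finite for an external pulse with identity covariance, since then $\mathcal I_1\succeq\mathcal I_0+DD^\top\succ0$. Hence a minimizer exists.

**Part (i).** Fix a causal exploration. Consider the compact set of elements of $\mathcal C$ with the same energy and at least as much information at every time. Choose one which minimizes $\sum_tt\operatorname{tr}\Sigma_t^{ww}$, and realize it by (15).

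Suppose that $\xi(k)$ is not a.s. zero for some $k\ge2$. By linearity, $w=u+v$, where $v$ is linear in $\xi(k)$ and $u$ is generated by the other random variables. Then $v(1)=0$, $v(k)=\xi(k)$, and $v$ has zero mean and is independent of $(u,x(1),e)$.

The signal $u+v^-$ is causal. By (14) and independence, it has the same energy as $w$ and at least as much information at every time. Its value of $\sum_tt\operatorname{tr}\Sigma_t^{ww}$ is smaller by $\mathbb E\|v\|^2>0$, a contradiction. Thus (15) has the form (7). Applying this to a minimizer proves (i).

**Linearization.** Fix $w^*$ with finite regret, and let $\Lambda_t$ be its matrices (4). The regret is convex on $\mathcal C$ and differentiable at the moments of $w^*$. Hence $w^*$ is optimal if and only if it minimizes

$$J(w)=\sum_{t=1}^T\mathbb E\big[|w(t)|^2-\psi(t)^\top\Lambda_t\psi(t)\big].$$

For deterministic $v$, put

$$\beta(v)=\sum_{t=1}^T(F_wv)(t)^\top\Lambda_t(F_wv)(t),\qquad q(v)=\|v\|^2-\beta(v).$$

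If $\zeta$ is an independent symmetric random sign, then $J(w^*+\zeta v)=J(w^*)+q(v)$. So optimality implies $q\ge0$. Moreover, if $v(1)=0$, then (14) gives

$$\beta(v^-)=\beta(v)+\sum_{t=1}^T(F_wv^-)(t)^\top M_t(F_wv^-)(t).\tag{16}$$

**Part (ii).** Let $w^*$ be optimal, and suppose that $v(1)=0$ and $q(v)=0$. Since $q(v^-)\ge0$ and $M_t\succ0$, (16) forces $F_wv^-=0$ on $\{1,\dots,T\}$. Then $\beta(v)=0$, so $v=0$. Hence $q$ is positive definite on the subspace $v(1)=0$.

When $\Omega_t\succ0$, put $K_t=\Omega_t^{-1}\Gamma_t$. Writing $|u|_X^2=u^\top Xu$, we obtain from (5)

$$|w|^2-|Cx+Dw|_{\Lambda_t}^2=|w-K_tx|_{\Omega_t}^2-|x|_{P_t}^2+|Ax+Bw|_{P_{t+1}}^2.\tag{17}$$

Assume that $\Omega_s\succ0$ for all $s>t$. In the noise-free system at rest, take $v=0$ before time $t$, an arbitrary $v(t)$, and $v(s)=K_sx(s)$ for $s>t$. Summing (17) over $s>t$ gives $q(v)=v(t)^\top\Omega_tv(t)$. Backward induction now yields $\Omega_t\succ0$ for $t\ge2$ and $\Omega_1\succeq0$.

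Whenever these inequalities hold, (17) shows that every causal $w$ satisfies

$$J(w)=J_0+\mathbb E\big[|w(1)|^2_{\Omega_1}-2w(1)^\top\Gamma_1x(1)\big]+\sum_{t=2}^T\mathbb E|w(t)-K_tx(t)|^2_{\Omega_t},\tag{18}$$

where $J_0$ does not depend on $w$. Any first input can be continued by $w(t)=K_tx(t)$, so the last sum vanishes at a minimizer. Let $u=\Omega_1w(1)-\Gamma_1x(1)$. Replacing $w(1)$ by $w(1)-\varepsilon u$ changes the middle term by $-2\varepsilon\mathbb E|u|^2+O(\varepsilon^2)$. Hence $u=0$ a.s., and (8) is necessary.

Conversely, suppose that (8) holds. Then $\Gamma_1x(1)$ lies a.s. in the range of $\Omega_1$. Up to a constant, the middle term of (18) is $\mathbb E|w(1)-\Omega_1^+\Gamma_1x(1)|_{\Omega_1}^2$. This term and the last sum are nonnegative and vanish at $w^*$, so $w^*$ is optimal.

Finally, the map $\mathcal I\mapsto\operatorname{tr}(W\mathcal I^{-1})$ is strictly convex for $W\succ0$. Hence the optimal matrices $\mathcal I_t$ are unique.

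**Part (iii).** Linearize at $w^*=0$. Since $w(t)$ is uncorrelated with $e(s)$ for $s\ge t$,

$$J(w)-J(0)=\mathbb E\,q(w)-2\sum_{t=1}^T\mathbb E[w(t)^\top\Gamma_t^0x_e(t)].$$

The condition $q\ge0$ is equivalent to $c_T\ge1$. The last sum vanishes for external signals, and it vanishes for all causal signals if $\Gamma_t^0x_e(t)=0$ a.s. for every $t$. Otherwise, the causal signal $w(t)=\varepsilon\Gamma_t^0x_e(t)$ gives $J(w)<J(0)$ for small $\varepsilon>0$. ∎

## C. Proof of Theorem 2(iv)

**Case A.** The range of $W$ is contained in that of $\mathcal L_e$, and $\ell>0$. For an external pulse with identity covariance, (11)–(13) give $\operatorname{tr}(W\mathcal I_t^{-1})\le\ell/(t-t_0)$ for $t>t_0$. The earlier terms are bounded. Hence

$$R^*(T)\le R^*_{\rm ext}(T)\le\ell\log T+\kappa.$$

For the lower bound, take $Q=W^{1/2}\mathcal L_e^+$, so that $\operatorname{tr}(QW^{1/2})=\operatorname{tr}(Q\mathcal L_eQ^\top)=\ell$. For causal $w$, Minkowski's inequality gives

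$$\sqrt{\operatorname{tr}(Q\mathcal I_tQ^\top)}\le\sqrt{\operatorname{tr}(Q\mathcal S_tQ^\top)}+\|QF_w\|_\infty\sqrt{\mathcal E}.$$

By (10) and (12),

$$\operatorname{tr}(W\mathcal I_t^{-1})\ge\frac{\ell}{(\sqrt t+b)^2},\qquad b=\kappa(1+\sqrt{\mathcal E}).\tag{19}$$

Comparison with an integral yields

$$R(w)\ge\ell\log T+\mathcal E-2\ell\log(1+b)-2\ell.$$

It follows that $R^*(T)-\ell\log T$ is bounded, and that optimal energies are bounded uniformly in $T$.

Now truncate a minimizer for horizon $T+1$ to horizon $T$. By (19),

$$R^*(T+1)-R^*(T)\ge\ell\log\frac{T+1}T-\kappa T^{-3/2}.$$

The bounded sequence $R^*(T)-\ell\log T$ thus has summable decrements, and it converges. The same argument applies to $R^*_{\rm ext}$.

**Case B, lower bound.** Let $\mathcal Q=\{Q:Q\mathcal L_e=0\}$. By (2), $\|QF_w\|_\infty$ is a norm on $\mathcal Q$, so (6) is finite and attained. If $u\in\ker\mathcal L_e$ and $Wu\ne0$, a positive multiple of $W^{1/2}uu^\top$ shows that $g>0$.

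Let $Q$ attain (6), and put $\kappa_0=\operatorname{tr}(Q\mathcal I_0Q^\top)$ and $\mathcal E_Q=\mathbb E\|QF_ww\|^2\le\mathcal E$. Since $Q\psi_e=0$, we have $\operatorname{tr}(Q\mathcal I_tQ^\top)\le\kappa_0+\mathcal E_Q$. By (10),

$$R(w)\ge\mathcal E+\frac{g^2T}{\kappa_0+\mathcal E_Q}\ge2g\sqrt T-\kappa_0+(\mathcal E-\mathcal E_Q).\tag{20}$$

**Case B, upper bound.** Let $\mathcal M$ be the convex hull of the matrices

$$\operatorname{Re}\big(F_w(e^{i\omega})uu^*F_w(e^{i\omega})^*\big),\qquad\omega\in[-\pi,\pi],\quad u\in\mathbb C^m,\quad|u|=1.$$

This set is compact, and $\max_{\Psi\in\mathcal M}\operatorname{tr}(Q\Psi Q^\top)=\|QF_w\|_\infty^2$. Therefore

$$g^2=\sup_{Q\in\mathcal Q}\min_{\Psi\in\mathcal M}\big\{2\operatorname{tr}(QW^{1/2})-\operatorname{tr}(Q\Psi Q^\top)\big\}.$$

The function in braces is continuous, concave in $Q$ and affine in $\Psi$. Both sets are convex and $\mathcal M$ is compact, so the supremum and the minimum can be exchanged [Sion, 1958]. Scaling $Q$, we find $\Psi\in\mathcal M$ such that

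$$\operatorname{tr}(QW^{1/2})\le g\|Q\Psi^{1/2}\|_F\qquad\text{for all }Q\in\mathcal Q.$$

The linear functional $Q\Psi^{1/2}\mapsto\operatorname{tr}(QW^{1/2})$ is thus well defined, with norm at most $g$. It equals $\operatorname{tr}(Q\Psi^{1/2}U_2)$ for some $U_2$ with $\|U_2\|_F\le g$. The columns of $W^{1/2}-\Psi^{1/2}U_2$ are then orthogonal to $\ker\mathcal L_e$. Hence, for some $U_1$,

$$W^{1/2}=\mathcal L_e^{1/2}U_1+\Psi^{1/2}U_2.\tag{21}$$

Write $\Psi$ as a finite convex combination, with weights $p_j$ and parameters $(\omega_j,u_j)$. For $1\le t\le N$, apply the multisine

$$\sum_j\sqrt{2p_j}\operatorname{Re}\big(u_je^{i(\omega_jt+\vartheta_j)}\big),$$

with independent uniform phases $\vartheta_j$. It has unit power, and its steady state output has second moment $\Psi$. Transients decay geometrically, so its contribution to (13) is at least $\min(t,N)\Psi-\kappa_1I$, with $\kappa_1$ independent of $t$ and $N$.

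Choose $\mu\ge1$ with $\mu(\mathcal L_e+\Phi)\succeq\kappa_1I$. At $t=1$, add an independent pulse whose entries are independent symmetric signs multiplied by $\sqrt\mu$. Then $\mathcal I_t\succeq\mathcal I_0+DD^\top\succ0$ for all $t$, and (12) gives

$$\mathcal I_t\succeq(t-t_0-\mu)\mathcal L_e+\min(t,N)\Psi\qquad(t\ge d).$$

By (11) and (21), $R(w)\le N+g^2T/N+\kappa\log T$. Take $N=\lceil g\sqrt T\rceil$, truncating the signal at $T$ if necessary. Its amplitude is bounded independently of $T$. ∎

## D. Proof of Theorem 3

Let $w$ be causal. Let $\tilde w$ have the same law as $w$ and be independent of $(x(1),e)$. Since $\varphi^{-1}+\varphi^{-2}=1$, any two vectors satisfy

$$(u+v)(u+v)^\top\preceq\varphi uu^\top+\varphi^2vv^\top.$$

Applying this to $\psi=\psi_e+F_ww$ and using (13), we get $\mathcal I_t(w)\preceq\varphi\,\mathcal I_t(\sqrt\varphi\,\tilde w)$. The energy of $\sqrt\varphi\,\tilde w$ is $\varphi$ times that of $w$. Hence $R(\sqrt\varphi\,\tilde w)\le\varphi R(w)$.

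For sharpness, take the scalar system $x(t+1)=\varepsilon e(t)$, $\psi=x+w$, with $\mathbb E[x(1)^2]=\varphi^{-1}$, $W=1/T$ and $\mathcal I_0=0$. The signal $w(1)=x(1)/\varphi$, with $w(t)=0$ afterwards, gives $\mathcal I_t\ge\varphi$ and $\mathcal E=\varphi^{-3}$. Thus $R^*(T)\le\varphi^{-1}+\varphi^{-3}$.

Every external signal has $\mathcal I_t\le\mathcal E+\varphi^{-1}+T\varepsilon^2$, so

$$R^*_{\rm ext}(T)\ge2-\varphi^{-1}-T\varepsilon^2=\varphi(\varphi^{-1}+\varphi^{-3})-T\varepsilon^2.$$

Letting $\varepsilon\to0$ completes the proof. ∎

## E. Proof of Theorem 4

By (20) and Theorem 2(iv),

$$\mathcal E+\frac{g^2T}{\kappa_0+\mathcal E}\le2g\sqrt T+\kappa\log T.$$

Dividing by $\sqrt T$ shows that $\mathcal E/\sqrt T\to g$. We may assume below that $T$ is large, since bounded horizons are covered by increasing $\kappa$.

### E.1 Part (i)

Use the linearization of Appendix B at $w$. On external signals, $J$ equals $\mathbb E\,q$ up to a constant. Optimality therefore gives $q\ge0$ and $q(w)=0$ a.s.

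Write $\beta(v)=v^\top\mathcal Kv$, where the symmetric matrix $\mathcal K$ has blocks

$$\mathcal K_{jk}=\sum_{t=\max(j,k)}^Tf_{t-j}^\top\Lambda_tf_{t-k}.$$

Then $\mathcal K\preceq I$ and $\mathcal Kw=w$ a.s.

**Step 1: the matrices $\Lambda_t$ are bounded.** Put $y=\sum_{t\le T}\|\mathcal I_t^{-1}\|^2$, and note that $\operatorname{tr}M_t\ge\lambda_{\min}(W)\|\mathcal I_t^{-1}\|^2$. From $\mathcal K_{11}\preceq I$,

$$\sum_{t=1}^T\operatorname{tr}(\Lambda_tf_{t-1}f_{t-1}^\top)\le m.$$

If $DD^\top\succ0$, the first term bounds $\operatorname{tr}\Lambda_1$, and hence $y$.

Otherwise, $\mathcal I_0\succ0$. Since $\Lambda_t$ decreases with $t$, we have $\operatorname{tr}(\Lambda_d\Phi)\le m$. For $t\ge d$, (12) and (13) give $\mathcal L_e\preceq(2/t)\mathcal I_t$. Hence

$$\operatorname{tr}(\Lambda_d\mathcal L_e)\le\sum_{t=d}^T\frac2t\operatorname{tr}(W\mathcal I_t^{-1})\le\kappa\sqrt y.$$

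As $\mathcal L_e+\Phi\succ0$, it follows that $\operatorname{tr}\Lambda_d\le\kappa(1+\sqrt y)$. The first $d-1$ terms of $y$ are bounded, so $y\le\kappa(1+\sqrt y)$.

In both cases, we conclude that

$$y\le\kappa,\qquad\|\Lambda_t\|\le\kappa,\qquad\|\mathcal K_{jk}\|\le\kappa\rho^{|j-k|}.\tag{22}$$

**Step 2: the cost of delay.** Let $Y_t=\mathcal I_t-t\mathcal L_e$. By (12), (13) and the energy estimate, $\|Y_t\|\le\kappa\sqrt T$. For $s\ge t$,

$$\mathcal I_s^{-1}\mathcal I_t=\frac tsI+\mathcal I_s^{-1}\Big(Y_t-\frac tsY_s\Big).$$

Consequently,

$$\|\mathcal I_t\Lambda_t\mathcal I_t\|\le\|W\|\sum_{s=t}^T\|\mathcal I_s^{-1}\mathcal I_t\|^2\le\kappa T(1+y)\le\kappa T.$$

Since $W\succ0$, this gives $\Lambda_t\preceq\kappa TM_t$. By (16), $\beta(v^-)\ge(1+1/(\kappa T))\beta(v)$ whenever $v(1)=0$.

If $v$ vanishes on $\{1,\dots,N\}$, with $N\le T$, we can advance it $N$ times. Using $\mathcal K\preceq I$, we obtain $\|v\|^2\ge(1+N/(\kappa T))\beta(v)$. For such signals, therefore,

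$$q(v)\ge\frac N{\kappa T}\|v\|^2.\tag{23}$$

**Step 3: a weighted estimate.** Let $\mathcal Kv=v$. For any real weights $\chi_t$, the symmetry of $\mathcal K$ gives

$$q(\chi v)=\frac12\sum_{j,k}(\chi_j-\chi_k)^2\,v(j)^\top\mathcal K_{jk}v(k).$$

Take $\eta_t=2^{t/N}$ and $\chi_t=\max(\eta_t-2,0)$. With $l=|j-k|$,

$$(\chi_j-\chi_k)^2\le(l/N)^2\,2^{l/N}\eta_j\eta_k.$$

Suppose that $N$ is large enough for $2^{1/N}\rho\le\sqrt\rho$. Then (22) and Young's convolution inequality give $q(\chi v)\le\kappa N^{-2}\|\eta v\|^2$. Since $\chi v$ vanishes up to time $N$, (23) yields

$$\|\chi v\|^2\le\kappa_2TN^{-3}\|\eta v\|^2,$$

with $\kappa_2$ independent of $N$ and $T$.

Choose $N=\lceil(4\kappa_2T)^{1/3}\rceil$, which is admissible for large $T$. Then

$$\|\eta v\|\le\|\chi v\|+2\|v\|\le\tfrac12\|\eta v\|+2\|v\|.$$

Thus $\|\eta v\|\le4\|v\|$. Applying this to the sample paths of $w$ gives $\sum_t4^{t/N}\mathbb E|w(t)|^2\le16\,\mathcal E$, which proves (i).

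### E.2 Part (ii)

By Theorem 2(ii), every optimal external signal is the same waveform multiplied by $w(1)$, and $\mathbb E[w(1)^2]=\mathcal I_1-1$ is common to all of them. We may therefore take $w$ deterministic.

Write $w(t)=\psi_t-a\psi_{t-1}$, with $\psi_0=0$. Replacing each $\psi_t$ by $|\psi_t|$ preserves the information and does not increase the energy. So we may assume that $\psi_t\ge0$.

Set $\psi_{T+1}=a\psi_T$ and $\Lambda_{T+1}=0$, and define

$$\delta_t=\psi_{t+1}-\psi_t,\qquad\nu_t=\Lambda_t-(1-a)^2.$$

Stationarity of the regret with respect to $\psi_t$, for $1\le t\le T$, reads $(1+a^2)\psi_t-a\psi_{t-1}-a\psi_{t+1}=\Lambda_t\psi_t$. It follows that

$$a(\delta_{t-1}-\delta_t)=\nu_t\psi_t,\qquad\psi_{t+1}\le\frac2a\psi_t.\tag{24}$$

Introduce $h_t=a\delta_t^2+\nu_{t+1}\psi_t\psi_{t+1}$ for $0\le t\le T$. Then $h_T=0$, and (24) gives

$$h_{t-1}-h_t=(\nu_t-\nu_{t+1})\psi_t\psi_{t+1}=\frac{\psi_t\psi_{t+1}}{\mathcal I_t^2}\le\frac2a\,\frac{\mathcal I_t-\mathcal I_{t-1}}{\mathcal I_t^2}.$$

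Summing, we obtain

$$h_t\le\frac2{a\mathcal I_t}.\tag{25}$$

For $t=0$, this shows that $\psi_1^2\le2/a^2$.

Suppose that $\delta_t>0$ for some $1\le t<T$. If $\nu_{t+1}\le0$, then $\nu_s\le0$ for all $s>t$. By (24), this would give $\delta_T\ge\delta_t>0$, whereas $\delta_T=(a-1)\psi_T\le0$. Hence $\nu_s>0$ for all $s\le t+1$, and $\delta_0\ge\dots\ge\delta_t$.

The sequence $\psi$ is thus concave on $\{0,\dots,t+1\}$. In particular, $\delta_t\le\psi_t$ and $\psi_s\ge s\psi_t/t$ for $s\le t$, so $\mathcal I_t\ge t\psi_t^2/3$. Since $a\delta_t^2\le h_t$, (25) yields $\psi_t\delta_t\le\sqrt6/(a\sqrt t)$. Therefore

$$\psi_{t+1}^2-\psi_t^2\le3\psi_t\delta_t\le\kappa/\sqrt t.$$

When $\delta_t\le0$, the left side is nonpositive. Summation gives $\psi_t^2\le\kappa\sqrt t$ for all $t\le T$.

Let $p$ be the first time at which $\psi$ is maximal. Then $\delta_{p-1}>0$, so $\psi$ is concave on $\{0,\dots,p\}$ and $p\psi_p^2/3\le\mathcal I_p\le\kappa\sqrt T$. Together with $\psi_p^4\le\kappa p$, this gives $\psi_p^6\le\kappa\sqrt T$. Hence $\max_tw(t)^2\le\kappa T^{1/6}$.

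Finally, $\mathcal E/2\le\tau_T\max_tw(t)^2$, where $\mathcal E\sim g\sqrt T$ and $\tau_T\le\kappa T^{1/3}$ by part (i). Both lower bounds follow.

### E.3 Part (iii)

By (20) and Theorem 2(iv), $\mathcal E-\mathcal E_Q\le\kappa\log T$. Rational spectral factorization gives $1-|QF_w|^2=|\Pi|^2$ on the unit circle, where $\Pi$ is stable and proper, and $1/\Pi$ is proper with all its poles in the closed unit disc. The poles of $1/\Pi$ on the circle have multiplicity at most $k$, so its impulse response is $O(t^{k-1})$.

Parseval's identity gives $\mathbb E\|\Pi w\|^2=\mathcal E-\mathcal E_Q$. Applying the Cauchy–Schwarz inequality to $w=\Pi^{-1}(\Pi w)$, we get

$$\mathbb E[w(t)^2]\le\kappa t^{2k-1}\log T.$$

Thus $\mathcal E/2\le\kappa\tau_T^{2k}\log T$, which proves (iii). ∎

## F. Proof of Corollary 5

By Theorem 1, it suffices to optimize $X=\mathcal L_{w,1}$. Finite regret requires $X_{22}\succ0$. Put

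$$V=X_{22}^{-1}X_{21},\qquad Y=X_{11}-V^\top X_{22}V\succeq0,\qquad W_V=\begin{bmatrix}I\\-V\end{bmatrix}^\top W\begin{bmatrix}I\\-V\end{bmatrix}.$$

Block inversion gives

$$
R=\big[T\operatorname{tr}(W_{22}X_{22}^{-1})+\operatorname{tr}X_{22}\big]+\operatorname{tr}(V^\top X_{22}V)+\Big[\operatorname{tr}Y+\sum_{t=1}^T\operatorname{tr}\big(W_V(tS+Y)^{-1}\big)\Big].
$$

By (10) with $Q=I$, the first bracket is at least $2\sqrt T\operatorname{tr}(W_{22}^{1/2})$, with equality for $X_{22}=\sqrt TW_{22}^{1/2}$. Let $R_1(T)$ be the value of Problem 1 with data $(W_{11},S)$. By Case A of Theorem 2, $R_1(T)=O(\log T)$. Taking $V=0$ gives

$$R^*(T)\le2\sqrt T\operatorname{tr}(W_{22}^{1/2})+R_1(T).$$

At a minimizer, we therefore have $T\operatorname{tr}(W_{22}X_{22}^{-1})\le\kappa\sqrt T$, so $X_{22}\succeq\kappa^{-1}\sqrt TI$. Also $W_V\succeq(1-\kappa\|V\|)W_{11}$. The last bracket is nonnegative, and hence at least $(1-\kappa\|V\|)R_1(T)$. It follows that

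$$0\ge R^*(T)-2\sqrt T\operatorname{tr}(W_{22}^{1/2})-R_1(T)\ge\frac{\sqrt T}\kappa\|V\|^2-\kappa\|V\|\log T\ge-\kappa\frac{\log^2T}{\sqrt T}.$$

The number $R_1(T)-\operatorname{tr}(W_{11}S^{-1})\alpha_T$ is the infimum defining $r$, with the series truncated at $T$. The terms of this series are nonpositive, so these infima decrease to $r$. The limit is finite by Case A. This proves the expansion.

For (9), take $Q=W^{1/2}\mathcal L_e^{-1}$. Then $\operatorname{tr}(Q\mathcal I_tQ^\top)\le\ell t+\lambda\mathcal E$. With $s=\lambda\mathcal E/\ell$, inequality (10) gives $\operatorname{tr}(W\mathcal I_t^{-1})\ge\ell/(t+s)$, and (9) follows by summation.

For $n=1$, the best pulse gives equality in (9). Every pair $\ell,\lambda>0$ occurs in this case, by taking $\mathcal L_e=\ell/\lambda$ and $W=\ell^2/\lambda$. Hence no better lower bound depends only on $\ell$, $c_T$ and $T$. ∎
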